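\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Gg}{\mathcal{G}_{\textup{NN}}}
\newcommand{\WM}{W_\infty^{\Mm}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{On the Optimal Smoothness and Width of Deep Generative Models\\ for Distributions on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative networks represent a distribution on a $d$-dimensional manifold as the image of simple noise. For densities that are merely bounded above and below, the theory of Dahal, Havrilla, Chen, Zhao and Liao rests on a piecewise H\"older transport map, whose unspecified exponent $\alpha<1$ governs the size of the network. We determine the critical value of this exponent. On a compact connected manifold, every such density is the exact image of the uniform distribution on $[0,1]^m$ under a globally $C^\alpha$ map for each $\alpha<m/d$, and this fails for $\alpha>m/d$. Discontinuous densities therefore have generators with any finite number of derivatives, once the latent dimension is large enough. If the density is bounded below and lies only in $L^r$, the critical exponent is $mr/(d(m+r-1))$. For bounded densities and $m=d+1$ we obtain ReLU generators with Wasserstein-$\infty$ error $\epsilon$, constant depth, bounded weights, uniformly convergent Jacobians, and width $O(\epsilon^{-d/2-\delta})$ for any $\delta>0$. The width does not depend on the ambient dimension, and among such bounds the exponent $d/2$ is optimal at every depth.
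\end{abstract}

\section{Introduction}

A deep generative model \cite{GAN,WGAN} draws a latent variable from an easy-to-sample distribution $\rho$ and passes it through a neural network
\begin{equation}\label{nnform}
g_\theta(x)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1x+b_1)\cdots+b_{L-1}\big)+b_L,\qquad \sigma(t)=\max\{t,0\}.
\end{equation}
The aim is to bring the pushforward $(g_\theta)_\sharp\rho$ close to a data distribution $Q$ on $\R^D$. Closeness is often measured by the Wasserstein-1 distance
\[
W_1(\nu,\nu')=\sup\Big\{\int f\,d\nu-\int f\,d\nu' : f\text{ is $1$-Lipschitz}\Big\}.
\]
Given the empirical distribution $Q_n$ of $n$ independent samples from $Q$ and a class $\mathcal G$ of generators, training selects
\begin{equation}\label{emprisk}
\hat g_n\in\argmin_{g\in\mathcal G}W_1(g_\sharp\rho,Q_n).
\end{equation}

Dahal, Havrilla, Chen, Zhao and Liao \cite{DHCZL} studied this procedure when $\rho$ is uniform on $(0,1)^{d+1}$ and $Q$ has a density, bounded above and below, on a compact $d$-dimensional manifold. They glue local optimal transport maps into a discontinuous oracle $g^*$ with $g^*_\sharp\rho=Q$. By Caffarelli's theorem \cite{Caf}, its pieces are $\alpha$-H\"older for some $\alpha\in(0,1)$. Approximating this oracle gives $W_1$ error $\epsilon$ with depth $O(\log(1/\epsilon))$, width $O(D\epsilon^{-d/\alpha})$ and bounded weights. The resulting rate for \eqref{emprisk} is $n^{-1/(d+\delta)}$ for every $\delta>0$.

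The regularity of the oracle is the bottleneck of this argument. It also matters elsewhere, since many statistical analyses assume that the data have a Lipschitz or smooth generator \cite{SBD,SAL,Var}. When the latent and intrinsic dimensions agree, a $C^1$ diffeomorphism can only produce a continuous density, so one might expect rough densities to require rough generators. We ask two questions.

\begin{description}
\item[Q1:] {\it How smooth can an exact generator of a non-smooth distribution on a manifold be, and how does the answer depend on the latent dimension?}
\item[Q2:] {\it How small can a network be if it approximates and estimates such a distribution while keeping its regularity under control?}
\end{description}

Theorems \ref{thm:approx} and \ref{thm:sharp} answer {\bf Q1}. Let $\rho$ be uniform on $[0,1]^m$. Suppose that $Q$ dominates a multiple of the volume measure and gives mass $O(t^s)$ to balls of radius $t$. Then the critical H\"older exponent is
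\begin{equation}\label{alphastar}
\alpha_*=\frac{m}{d+(m-1)(d-s)}.
\end{equation}
In the setting of \cite{DHCZL} it equals $1+1/d$, so the oracle can be taken continuously differentiable on the whole cube. For {\bf Q2}, Theorems \ref{thm:approx} and \ref{thm:stat} replace the depth $O(\log(1/\epsilon))$ by a constant and the width $O(D\epsilon^{-d/\alpha})$ by $O(\epsilon^{-d/2-\delta})$. The error is measured in $W_\infty$, and the Jacobians of the networks converge uniformly. Theorem \ref{thm:sharp} shows that the exponent $d/2$ cannot be lowered.

Our oracle is built one scale at a time. At each stage the map is constant on a family of latent cubes, which we call plateaus. We subdivide the plateaus and move the pieces to match $Q$ at the next scale. Doing this smoothly leaves thin transition layers, whose images could pile up and exceed $Q$. Small random perturbations spread these images into a measure of low density, and the plateaus supply the remainder of $Q$.

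\section{Preliminaries}

\textbf{Notation.} We write $\|\cdot\|$ for Euclidean norms and the associated operator norms, $\|g\|_\infty=\sup_x\|g(x)\|$, and $\partial$ for the differential. For $\alpha>0$ and $l=\lceil\alpha\rceil-1$, a map $g$ on a cube is in $C^\alpha$ if
\[
|g|_\alpha=\sum_{i=1}^{l}\|\partial^ig\|_\infty+\sup_{x\ne x'}\frac{\|\partial^lg(x)-\partial^lg(x')\|}{\|x-x'\|^{\alpha-l}}<\infty .
\]
Thus $|g|_1$ is the Lipschitz constant. Constants denoted by $C$ may change from line to line.

\subsection{Riemannian Geometry}

Let $\Mm$ be a compact connected smooth $d$-dimensional Riemannian manifold without boundary. Its volume measure is $\mu$, its geodesic distance is $d_\Mm$, and $B(z,t)$ is a closed geodesic ball. On balls of a fixed small radius, all exponential maps $\exp_z$ are $2$-bi-Lipschitz diffeomorphisms. In particular $\mu(B(z,t))$ is comparable to $t^d$ for small $t$.

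For every $t>0$ there is a finite open cover $\{O_i\}$ of $\Mm$, of multiplicity at most $C$, such that any two points at distance at most $t$ lie in a common $O_i$ and
\begin{equation}\label{poincare}
\inf_{a\in\R}\int_{O_i}|\psi-a|\,d\mu\le Ct\int_{O_i}\|\nabla\psi\|\,d\mu\qquad\text{for all Lipschitz }\psi .
\end{equation}
Here $C$ depends only on $\Mm$. For small $t$, take the open balls of radius $3t$ around a maximal $t$-separated set and use the Euclidean Poincar\'e inequality. For the remaining $t$, take the single set $\Mm$.

The \emph{reach} of $\Mm\subset\R^D$ is the largest $\tau$ such that each point at distance less than $\tau$ from $\Mm$ has a unique nearest point in $\Mm$. It is at least $\tau$ if and only if
\begin{equation}\label{federer}
\dist(z'-z,T_z\Mm)\le\|z'-z\|^2/(2\tau)\qquad\text{for all }z,z'\in\Mm
\end{equation}
\cite[Theorem 4.18]{Fed}. In that case the second fundamental form, which is the second covariant derivative of the inclusion $\Mm\to\R^D$, has norm at most $1/\tau$ \cite[Proposition 6.1]{NSW}.

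\subsection{Optimal Transport Theory}

For compactly supported measures of equal finite mass, $W_\infty(\nu,\nu')$ is the least $t$ for which some coupling is supported on pairs at distance at most $t$. It satisfies the triangle inequality, and $W_1\le W_\infty$ for probability measures. We write $\WM$ when the distance used is $d_\Mm$. Two known results are needed.

\begin{proposition}[Strassen \cite{Str}]\label{prop:strassen}
Let $\nu,\nu'$ be measures of equal finite mass on $\Mm$. Suppose that $\nu(E)\le\nu'(E^\delta)$ for every closed set $E$, where $E^\delta$ is its closed $\delta$-neighborhood. Then $\WM(\nu,\nu')\le\delta$.
\end{proposition}

\begin{proposition}[see \cite{BL}]\label{prop:empirical}
Let $\nu$ be any probability measure on $[0,1]^d$, and let $\nu_n$ be the empirical measure of $n\ge2$ independent samples. Then $\E W_1(\nu_n,\nu)\le C_d\,r_n$, where
\[
r_n=n^{-1/2}\ \ (d=1),\qquad r_n=\sqrt{\log n/n}\ \ (d=2),\qquad r_n=n^{-1/d}\ \ (d\ge3).
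\]
\end{proposition}

\section{Main Results}

Throughout, $\rho$ is uniform on $[0,1]^m$, and the latent dimension $m\ge1$ is arbitrary.

\begin{assumption}\label{as:M}
$\Mm$ is a compact connected smooth $d$-dimensional Riemannian manifold without boundary. It is smoothly and isometrically embedded in $[-M,M]^D$, where $M\ge1$, with reach at least $\tau>0$.
\end{assumption}

\begin{assumption}\label{as:Q}
$Q$ is a probability measure on $\Mm$. For some $s\in[0,d]$ and $c_0,C_0>0$,
\[
Q\ge c_0\,\mu,\qquad Q(B(z,t))\le C_0\,t^s\quad\text{for all }z\in\Mm,\ t>0.
\]
\end{assumption}

The case $s=d$ is the hypothesis of \cite{DHCZL}, a density bounded above and below. By H\"older's inequality, a density in $L^r$ that is bounded below satisfies Assumption \ref{as:Q} with $s=d(1-1/r)$. Then \eqref{alphastar} reads $\alpha_*=mr/(d(m+r-1))$. For $s<d$ the measure may also have a singular part, and for $s=0$ the upper bound is no restriction.

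Let $\Gg(L,p,\kappa)$ be the class of maps $\R^m\to\R^D$ of the form \eqref{nnform} with at most $L$ layers, at most $p$ neurons in each hidden layer, and all weights and biases in $[-\kappa,\kappa]$. The $D$ output coordinates share their hidden layers, so this is a subclass of the corresponding class in \cite{DHCZL}.

\begin{theorem}[Approximation by Smooth Generators]\label{thm:approx}
Let Assumptions \ref{as:M} and \ref{as:Q} hold and let $0<\alpha<\alpha_*$. When $m=1$, the value $\alpha=\alpha_*=1/d$ is also allowed. There is a constant $\Lambda$ with the following properties.
\begin{enumerate}
\item[(i)] There is a map $g^*:[0,1]^m\to\Mm$ with $g^*_\sharp\rho=Q$ and $|g^*|_\alpha\le\Lambda$.
\item[(ii)] If $\alpha\le2$, then for each $0<\epsilon<1$ there is $g_\theta\in\Gg(L,p,\kappa)$ with
\[
L=O(1),\qquad p=O\big(\epsilon^{-\frac{m}{2\alpha}}\big),\qquad\kappa=M,
\]
such that
\[
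W_\infty((g_\theta)_\sharp\rho,Q)\le\|g_\theta-g^*\|_\infty\le\epsilon,\qquad |g_\theta|_{\min\{\alpha,1\}}\le\Lambda .
\]
If $\alpha>1$, then also $\|\partial g_\theta-\partial g^*\|\le\Lambda\epsilon^{1-1/\alpha}$ almost everywhere.
\end{enumerate}
All norms are taken on $[0,1]^m$. For $\alpha\le2$ the constants depend only on $m,\alpha,s,c_0,C_0,\tau$ and the Riemannian manifold, and not on $D$. For $\alpha>2$, $\Lambda$ also depends on bounds for the first $\lceil\alpha\rceil$ derivatives of the embedding.
\end{theorem}

For $s=d$ and $m=d+1$, letting $\alpha$ approach $1+1/d$ gives width $O(\epsilon^{-d/2-\delta})$ together with convergence of the Jacobians. If a $1/d$-H\"older bound is enough, one can use a single latent coordinate. This gives width $O(\epsilon^{-d/2})$ with no upper bound on $Q$. Part (i) also holds for Gaussian noise, by composing each coordinate with the normal distribution function.

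Both the smoothness and the width exponents are optimal.

\begin{theorem}[Limits of Deep Generative Models]\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(i)] Let $\Mm$ satisfy Assumption \ref{as:M}, and let $m\ge1$ and $s\in[0,d]$. There is a distribution $Q$ whose density is bounded below and lies in $L^{d/(d-s)}$ ($L^\infty$ if $s=d$), so that Assumption \ref{as:Q} holds, for which
\[
\inf\{W_1(g_\sharp\rho,Q):\ g:[0,1]^m\to\R^D,\ |g|_\alpha\le\Lambda\}>0\qquad\text{for all }\alpha>\alpha_*,\ \Lambda<\infty .
\]
\item[(ii)] For each $d$ there are a flat $d$-dimensional torus and a number $\tau>0$ with the following property. For every $p\ge1$, the torus has an isometric embedding in some $[-2,2]^D$, of reach at least $\tau$, whose uniform distribution $Q$ satisfies
\[
W_1((g_\theta)_\sharp\rho,Q)\ge p^{-2/d}/32
\]
for every network whose last hidden layer has at most $p$ neurons. The depth, the weights and the latent dimension are unrestricted.
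\end{enumerate}
\end{theorem}

For example, take $m=d+1$. Every density in $L^r$ that is bounded below has a $C^1$ generator if $r>d^2$. If $r<d^2$, some such density has no Lipschitz generator.

We now turn to estimation.

\begin{theorem}[Statistical Guarantees under a Regularity Constraint]\label{thm:stat}
In the setting of Theorem \ref{thm:approx}, let $\mathcal G$ be one of the following classes:
\begin{enumerate}
\item[(a)] all maps $g:[0,1]^m\to[-M,M]^D$ with $|g|_\alpha\le\Lambda$;
\item[(b)] for $\alpha\le2$, all $g\in\Gg(L,p,\kappa)$ with $|g|_{\min\{\alpha,1\}}\le\Lambda$, where $L,p,\kappa$ are given by Theorem \ref{thm:approx} for $\epsilon=r_n$.
\end{enumerate}
Then the minimizer in \eqref{emprisk} satisfies $\E W_1((\hat g_n)_\sharp\rho,Q)\le Cr_n$, where $C$ does not depend on $n$ or $D$. If each sample is corrupted by additive noise $\xi$ with $\E\|\xi\|^2\le V$, the bound becomes $Cr_n+2\sqrt V$.
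\end{theorem}

For $d\ge3$, $s=d$ and $m=d+1$, the rate $n^{-1/d}$ is thus reached with constant depth, width $O(n^{1/2+\delta})$ and a fixed Lipschitz bound. The rate itself is the classical one for the empirical measure, and our contribution concerns the classes over which it holds. By Theorem \ref{thm:sharp}(i), no estimator confined to a fixed $C^\alpha$ ball with $\alpha>\alpha_*$ is consistent for all targets satisfying Assumption \ref{as:Q}.

\medskip
\textbf{Comparison to Related Works.} The closest work is \cite{DHCZL}, whose strategy of approximating an exact oracle we keep. Wang, Niu, Wang and Li \cite{WNWL} extend it to all latent dimensions. Their exponent stays below $1$, and for $m\le d$ it tends to zero with $\epsilon$, so their width bound is not polynomial. Lin, Wang, Xin and Zhang \cite{LWXZ} use the regularity of optimal transport maps for targets arising from PDEs. Yang, Li and Wang \cite{YLW} obtain error $O((p^2L)^{-1/d'})$ for every $d'>d$ from scalar noise; see \cite{Huang,CB} for related statistical results. They therefore already reach the width exponent $d/2$, up to an arbitrarily small loss. Their construction needs $p\ge7D+1$ and imitates a discrete distribution by steep ramps, with no bound on the weights or on a H\"older norm. Their bound does allow depth to be traded for width when $D$ is fixed. Theorem \ref{thm:sharp}(ii) shows that this trade is not available uniformly in $D$.

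For $m=d$, constructing an injective generator amounts to solving the prescribed Jacobian equation. H\"older densities have differentiable solutions \cite{DM}. Bounded densities have H\"older solutions \cite{RY}, but for $d\ge2$ they need not have bi-Lipschitz ones \cite{BK,McM}; stronger obstructions appear in \cite{DKK,Tak}. The exponent $m/d$ is familiar when only the image of a map is prescribed, both for H\"older surjections between cubes \cite{Shc} and for sets of critical values \cite{Yom}. Theorem \ref{thm:approx} prescribes the whole pushforward measure. To our knowledge, neither its range $\alpha>1$ nor the threshold \eqref{alphastar} has appeared before.

Several ingredients are borrowed. Maps built from nested plateaus go back to Whitney \cite{Whi} and Kaufman \cite{Kau}. The use of rough noise to spread an image is suggested by the theory of occupation densities \cite{GH}, and our concentration step follows the idea of spatially independent martingales \cite{SS}. Lemma \ref{lem:absorb} is a perimeter and matching argument in the spirit of \cite{Lac}. The networks use hat functions \cite{Yar}, a partition of unity over charts \cite{CJLZ}, and the ability of a dense layer of width $p$ to store $p^2$ values \cite{Dau}.

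\section{Proof of Main Results}

\subsection{Proof of Approximation Theory in Theorem \ref{thm:approx}}

We first show that, on top of a dense background, moving a measure of low density a long way can be replaced by moving everything a short way.

\begin{lemma}\label{lem:absorb}
Let $\omega,\omega'\le\eta\mu$ be measures of equal mass with $\WM(\omega,\omega')\le t$, and let $\nu\ge a\mu$ be a finite measure, where $\eta,t,a>0$. Then
\[
\WM(\nu+\omega,\nu+\omega')\le C\eta t/a,
\]
where $C$ depends only on $\Mm$.
\end{lemma}

\begin{proof}
Let $\pi$ be a coupling of $\omega$ and $\omega'$ supported on pairs at distance at most $t$. Fix a nonempty closed set $E$ and $\delta>0$, and put $\psi=\min\{1,d_\Mm(\cdot,E)/\delta\}$. This function is $0$ on $E$ and $1$ off $E^\delta$. With the cover from \eqref{poincare},
\begin{align*}
\omega(E)-\omega'(E^\delta)&\le\pi\big(E\times(\Mm\setminus E^\delta)\big)\le\eta\sum_i\min\{\mu(O_i\cap E),\mu(O_i\setminus E^\delta)\}\\
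&\le\eta\sum_i\inf_{c\in\R}\int_{O_i}|\psi-c|\,d\mu\le\frac{C\eta t}{\delta}\,\mu(E^\delta\setminus E).
\end{align*}
For $\delta=C\eta t/a$ the last expression is at most $\nu(E^\delta\setminus E)$, and Proposition \ref{prop:strassen} applies.
\end{proof}

The next lemma constructs the oracle. It makes no use of the embedding.

\begin{lemma}\label{lem:oracle}
Under the hypotheses of Theorem \ref{thm:approx}, there is $g^*:[0,1]^m\to\Mm$ with $g^*_\sharp\rho=Q$ such that
\begin{equation}\label{intrinsic}
|\psi\circ g^*|_\alpha\le\Lambda_0\max_{1\le i\le\lceil\alpha\rceil}\|\nabla^i\psi\|_\infty
\end{equation}
for every smooth map $\psi$ from $\Mm$ to a Euclidean space. The constant $\Lambda_0$ depends only on $m,\alpha,s,c_0,C_0$ and the Riemannian manifold.
\end{lemma}

\begin{proof}
Steps 1--7 treat $\alpha<\alpha_*$, and Step 8 treats the endpoint for $m=1$.

\medskip
\textbf{Step 1: Scales and a moving chart.} Fix $\beta\in(\alpha,\alpha_*)$. By \eqref{alphastar},
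\begin{equation}\label{exponents}
\beta d<m,\qquad \frac{s(m-1)}{m}=d-\frac1{\alpha_*}.
\end{equation}
Fix $h_0\in(0,1]$ such that $20h_0$ is below the injectivity radius and all exponential maps are $2$-bi-Lipschitz on the ball of radius $20h_0$. Choose $A\ge1$, depending only on $\Mm$, such that for $h\le h_0$ a ball of radius $3h$ contains at most $A$ points of any $h$-separated set. Fix $b>1$ with $b^\beta\ge2$ and $b^{1-\beta/\alpha_*}\ge4A$.

Three more parameters will be chosen, in this order: a small $\eta\le\min\{1,c_0/8\}$, a large integer $N$, and a small $u_0\le1/2$. In Steps 1--6, constants $C$ are independent of $b,\eta,N,u_0$ and of the stage $k$. Constants $C_b$ may depend on $b$ but not on $\eta,N,u_0,k$.

The scales on the manifold and in the latent cube are
\[
h_k=h_0b^{-\beta k},\qquad u_k=u_0b^{-k}.
\]
Note that $\sum_{j>k}h_j\le h_k$. Set $n_0=N^m$ and
\[
n_{k+1}=A\big(n_k+2^{m+1}\lceil\log_2(1/u_{k+1})\rceil\big),\qquad a_k=n_{k+1}u_{k+1}h_k^{-1/\alpha_*},\qquad t_k=\big(u_{k+1}^mh_k^{-d}\big)^{1/4}.
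\]
For fixed $b$ and $N$ we have $n_k=O((2A)^k\log(1/u_0))$. The choice of $b$ then gives $a_k=O(2^{-k}u_0\log(1/u_0))$. Also $t_k^4=O(u_0^mb^{-(m-\beta d)k})$. Hence
\begin{equation}\label{summable}
\sum_{k\ge0}(a_k+t_k)\to0\qquad\text{as }u_0\to0 .
\end{equation}

Let $\Nn_k$ be a maximal $h_k$-separated subset of $\Mm$, and let $\{U^k_z\}_{z\in\Nn_k}$ be its Voronoi partition, with ties broken in a fixed order. Then $U^k_z\subset B(z,h_k)$ and $\mu(U^k_z)\ge h_k^d/C$.

For $z\in\Nn_0$ choose pairwise disjoint closed intervals $I_z\subset[0,1]$, with endpoints in $N^{-1}\Z$, of length $(\lfloor NQ(U^0_z)\rfloor-1)/N$. These lengths are positive for large $N$. Since $\Mm$ is connected, there is a smooth path $\gamma:[0,1]\to\Mm$ equal to $z$ on each $I_z$. Let $E(t):\R^d\to T_{\gamma(t)}\Mm$ be a parallel orthonormal frame along $\gamma$, and define
\[
\Phi_x(y)=\exp_{\gamma(x_1)}\big(E(x_1)y\big),\qquad x\in[0,1]^m,\quad\|y\|\le20h_0 .
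\]
We will construct smooth maps $G_k:[0,1]^m\to\R^d$ and put $g_k(x)=\Phi_x(G_k(x))$.

\medskip
\textbf{Step 2: The noise.} Fix a smooth $\varphi\ge0$, supported in $(-1,1)^m$, with $\sum_{\xi\in\Z^m}\varphi(x-\xi)=1$. Let $\zeta_{j,\xi}$ be independent random vectors with a fixed smooth density supported in the unit ball of $\R^d$. Put
\[
X_j(x)=h_j\sum_{\xi\in\Z^m}\varphi(x/u_j-\xi)\,\zeta_{j,\xi},\qquad T_k(x)=\sum_{j>k}X_j(x).
\]
Then $\|X_j\|\le h_j$ and $\|T_k\|\le h_k$. For $\|y\|\le15h_0$, let $K_k(x,y,\cdot)$ be the density of $\Phi_x(y+T_k(x))$ with respect to $\mu$. It is a deterministic function, which records where a point would be sent by all the noise after stage $k$.

At each $x$, some weight $\varphi(x/u_{k+1}-\xi)$ is at least $2^{-m}$. The corresponding summand of $T_k(x)$ has a density bounded by $Ch_{k+1}^{-d}$, with gradient bounded by $Ch_{k+1}^{-d-1}$. Convolution with the law of the other summands preserves both bounds. Therefore
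\begin{equation}\label{kernel}
\operatorname{supp}K_k(x,y,\cdot)\subset B(\Phi_x(y),2h_k),\qquad K_k\le C_bh_k^{-d},\qquad\|\nabla_zK_k(x,y,z)\|\le C_bh_k^{-d-1}.
\end{equation}
Since $T_k=X_{k+1}+T_{k+1}$ with independent summands,
\begin{equation}\label{martingale}
\E K_{k+1}(x,y+X_{k+1}(x),z)=K_k(x,y,z)\qquad\text{for }\|y\|\le14h_0,\ z\in\Mm .
\end{equation}

\medskip
\textbf{Step 3: The induction hypothesis.} Stage $k$ consists of $G_k$ and a finite family of closed axis-parallel cubes in $[0,1]^m$ with disjoint interiors, called \emph{plateaus}. Let $R_k$ be their union, and put
\[
F_k=[0,1]^m\setminus R_k,\qquad f_k(z)=\int_{F_k}K_k(x,G_k(x),z)\,dx .
\]
We require three properties.
\begin{enumerate}
\item[(H1)] $\|G_k\|_\infty\le7\sum_{j<k}h_j\le14h_0$. On each plateau, $\Phi_x$ and $G_k(x)$ do not depend on $x$, and the value of $g_k$ belongs to $\Nn_k$. At most $n_k$ plateaus have the same value.
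\item[(H2)] $f_k\le\eta$ on $\Mm$.
\item[(H3)] $\WM\big((g_k)_\sharp(\rho|_{R_k}),\,Q-f_k\mu\big)\le2h_k$.
\end{enumerate}

For $k=0$, take $G_0=0$, and let the plateaus be the grid cubes of side $1/N$ in the slabs $I_z\times[0,1]^{m-1}$. Then (H1) holds. Since $\rho(F_0)\le C/N$, we have $f_0\le C_b/N\le\eta/2$ for large $N$.

To check (H3), let $\omega$ spread the mass $Q(U^0_z)-|I_z|\le2/N$ uniformly over $U^0_z$, for each $z$. For large $N$, the measure $Q-\omega$ is nonnegative and gives mass $|I_z|$ to $U^0_z$. It is therefore within $\WM$ distance $h_0$ of $(g_0)_\sharp(\rho|_{R_0})$. The measures $\omega$ and $\omega'=f_0\mu$ have the same mass and densities at most $C_b/N$. Lemma \ref{lem:absorb}, with $t=\operatorname{diam}\Mm$ and $\nu=Q-\omega-\omega'\ge c_0\mu/2$, gives $\WM(Q-\omega,Q-\omega')\le C_b/N\le h_0$ for large $N$. This proves (H3) and fixes $N$.

Now suppose that stages $0,\dots,k$ have been constructed. Write $h=h_k$ and $u=u_{k+1}$.

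\medskip
\textbf{Step 4: Subdividing and moving the plateaus.} Let $V_z$ be the total volume of the plateaus with value $z\in\Nn_k$. By (H3) we can write $Q-f_k\mu=\sum_zQ_z$, where $Q_z\ge0$ has mass $V_z$ and is supported in $B(z,2h)$. Assumption \ref{as:Q} gives $V_z\le Ch^s$. For $z'\in\Nn_{k+1}$ put $V_{zz'}=Q_z(U^{k+1}_{z'})$. This vanishes unless $d_\Mm(z,z')\le3h$. Thus each $z'$ has at most $A$ partners $z$ with $V_{zz'}>0$, and each $z$ has at most $C_b$ partners $z'$.

Fix $z$. Split each plateau with value $z$ into $2^m$ equal cubes, and repeat until the sides are at most $u$. This takes at most $\lceil\log_2(1/u)\rceil$ rounds. List the final cubes plateau by plateau, in depth-first order, and lay their volumes end to end along $[0,V_z]$. Every cube occurring in the subdivision then corresponds to an interval. Cut $[0,V_z]$ into consecutive intervals $J_{z'}$ of lengths $V_{zz'}$. \emph{Assign} to $z'$ the maximal cubes whose intervals lie in $J_{z'}$.

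An assigned cube is either a whole plateau or a child of a cube whose interval has an endpoint of $J_{z'}$ in its interior. There are at most two such parents in each round. Hence at most $n_{k+1}/A$ cubes are assigned from $z$ to $z'$. Their intervals cover $J_{z'}$ except for parts of the intervals of two final cubes.

For an assigned cube $S$ of side greater than $6u$, let $S'$ be the concentric closed cube whose side is shorter by $6u$. Choose a smooth $\chi_S$ with values in $[0,1]$, supported in the interior of $S$ and equal to $1$ on $S'$, such that $\|\partial^i\chi_S\|_\infty\le Cu^{-i}$ for $i\le\lceil\alpha\rceil$. Discard the smaller assigned cubes. The cubes $S'$ are the plateaus of stage $k+1$.

Let $V'_{zz'}$ be the total volume of the new plateaus coming from the pair $(z,z')$. All cubes involved have side at most $V_z^{1/m}\le Ch^{s/m}$. So each final cube, each discarded cube and each layer $S\setminus S'$ has volume at most $Cuh^{s(m-1)/m}$. By \eqref{exponents},
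\begin{equation}\label{loss}
0\le V_{zz'}-V'_{zz'}\le Cn_{k+1}uh^{s(m-1)/m}=Ca_kh^d .
\end{equation}

If $S$ is assigned from $z$ to $z'$, put $v_S=\Phi_x^{-1}(z')-\Phi_x^{-1}(z)$ for $x\in S$. This is defined because $d_\Mm(\gamma(x_1),z')\le17h_0$. It does not depend on $x\in S$, and $\|v_S\|\le6h$. Let $\tilde X$ be the part of the sum $X_{k+1}$ made of those bumps $\varphi(\cdot/u-\xi)$ whose supports meet $F_k$. Define
\[
G_{k+1}=G_k+\sum_S\chi_Sv_S+\tilde X .
\]
On $F_k$ this equals $G_k+X_{k+1}$. In the maximum norm, each bump has support of diameter at most $2u$, while each $S'$ is at distance at least $3u$ from $F_k$. Hence $\tilde X=0$ and $g_{k+1}=z'$ on $S'$. For every realization of the noise,
\begin{equation}\label{increment}
\|G_{k+1}-G_k\|_\infty\le7h,\qquad\|\partial^i(G_{k+1}-G_k)\|_\infty\le Chu^{-i}\quad(1\le i\le\lceil\alpha\rceil).
\end{equation}
This proves (H1) at stage $k+1$. Together with \eqref{kernel}, it also gives
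\begin{equation}\label{near}
\operatorname{supp}K_{k+1}(x,G_{k+1}(x),\cdot)\subset B(g_k(x),16h)\qquad\text{for all }x .
\end{equation}

\medskip
\textbf{Step 5: Choosing the noise.} Split the integral defining $f_{k+1}$ according to $F_{k+1}=F_k\cup(R_k\setminus R_{k+1})$. By \eqref{near}, at a given point of $\Mm$ the second part involves at most $C$ values of $g_k$. By \eqref{loss}, each value accounts for latent volume at most $C_ba_kh^d$. So \eqref{kernel} bounds the second part by $C_ba_k$, whatever the noise.

The first part is
\[
Y(z)=\int_{F_k}K_{k+1}(x,G_k(x)+X_{k+1}(x),z)\,dx,
\]
and $\E Y(z)=f_k(z)\le1$ by \eqref{martingale} and (H2). Split this integral over the cubes of the grid $u\Z^m$. Each term lies between $0$ and $C_bu^mh^{-d}=C_bt_k^4$, and depends only on the vectors $\zeta_{k+1,\xi}$ at the vertices of its cube. Sorting the cubes by the parities of their indices gives $2^m$ families of independent terms. The sum over each family has mean at most $1$, and hence variance at most $C_bt_k^4$. For $t_k\le1$, Bernstein's inequality gives
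\[
\mathbb P\big(Y(z)>f_k(z)+2^mt_k\big)\le2^m\exp\big(-1/(C_bt_k^2)\big).
\]

Take a net of mesh $t_kh^{d+1}$ in $\Mm$, with at most $C(t_kh^{d+1})^{-d}$ points. For small $u_0$ we have $t_k^4\le h^{m/\beta-d}$, and $m/\beta>d$. The size of the net is therefore at most $C$ times a fixed power of $1/t_k$. By \eqref{summable}, the union bound over the net is less than $1$ once $u_0$ is small, uniformly in $k$. Fix a realization with $Y\le f_k+2^mt_k$ on the net.

Both $Y$ and $f_k$ are $C_bh^{-d-1}$-Lipschitz by \eqref{kernel}, so $Y\le f_k+C_bt_k$ everywhere. Thus $f_{k+1}\le f_k+C_b(a_k+t_k)$. The same inequality holds at the earlier stages, so
\[
f_{k+1}\le\eta/2+C_b\sum_{j\ge0}(a_j+t_j)\le\eta
\]
for small $u_0$. This proves (H2).

\medskip
\textbf{Step 6: Restoring the balance.} Put $\omega'=f_{k+1}\mu$ and
\[
\omega=f_k\mu+\sum_{z,z'}(V_{zz'}-V'_{zz'})\,\frac{\mu|_{U^{k+1}_{z'}}}{\mu(U^{k+1}_{z'})}.
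\]
By \eqref{loss} and \eqref{summable}, $\omega\le(\eta+C_ba_k)\mu\le2\eta\mu$ for small $u_0$. The nonnegative measure $Q-\omega$ gives $U^{k+1}_{z'}$ the mass $\sum_zV'_{zz'}$, which is the volume of the new plateaus with value $z'$. Hence
\begin{equation}\label{cells}
\WM\big((g_{k+1})_\sharp(\rho|_{R_{k+1}}),\,Q-\omega\big)\le h_{k+1}.
\end{equation}
Next consider
\[
(g_k)_\sharp(\rho|_{F_{k+1}})=(g_k)_\sharp(\rho|_{F_k})+\sum_{z,z'}(V_{zz'}-V'_{zz'})\,\delta_z .
\]
It is within $\WM$ distance $4h$ of $\omega$, by \eqref{kernel} and $d_\Mm(z,z')\le3h$. It is within $16h$ of $\omega'$ by \eqref{near}. Thus $\WM(\omega,\omega')\le20h$. Lemma \ref{lem:absorb}, with $\nu=Q-\omega-\omega'\ge c_0\mu/2$, yields
\[
\WM(Q-\omega,Q-\omega')\le C\eta h\le h_{k+1},
\]
provided that $\eta\le b^{-\beta}/C$. This condition fixes $\eta$, and it involves neither $N$ nor $u_0$. Combining the last display with \eqref{cells} proves (H3) and completes the induction.

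\medskip
\textbf{Step 7: Passing to the limit.} Interpolating between the bounds in \eqref{increment} gives
\[
|G_{k+1}-G_k|_\alpha\le Ch_ku_{k+1}^{-\alpha}=O\big(b^{-(\beta-\alpha)k}\big).
\]
So $G_k$ converges uniformly and in $C^\alpha$ to a map $G$. Put $g^*(x)=\Phi_x(G(x))$. By \eqref{kernel}, $(g_k)_\sharp(\rho|_{F_k})$ is within $2h_k$ of $f_k\mu$. Adding the coupling from (H3) gives $\WM((g_k)_\sharp\rho,Q)\le2h_k$, and therefore $g^*_\sharp\rho=Q$.

The map $(x,y)\mapsto\Phi_x(y)$ is smooth, so the chain rule gives \eqref{intrinsic}. For the fixed $N$ there are only finitely many possible families $\{I_z\}$. Choosing one path and frame for each makes $\Lambda_0$ uniform in $Q$.

\medskip
\textbf{Step 8: The endpoint for scalar noise.} Let $m=1$. The Hilbert curve $[0,1]\to[0,1]^d$ is surjective, $1/d$-H\"older and measure preserving, and it has distinct endpoints. Finitely many copies of it, placed in charts, cover $\Mm$. Any two sufficiently close distinct points are joined by a rescaled and rotated copy in a chart. By connectedness, we can concatenate finitely many copies into a $1/d$-H\"older surjection $\Gamma:[0,1]\to\Mm$ with $\Gamma_\sharp\rho\le C\mu$.

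For $a=c_0/C$ the measure $Q-a\Gamma_\sharp\rho$ is nonnegative. It equals $\Gamma_\sharp\nu$, where $\nu$ is its image under a Borel right inverse of $\Gamma$. The quantile function $T$ of the probability measure $a\rho+\nu$ is $1/a$-Lipschitz. Take $g^*=\Gamma\circ T$.
\end{proof}

To pass from the oracle to a network we use piecewise linear interpolation. In any dimension, the hat function of the Freudenthal triangulation of the integer grid is
\[
\phi(v)=\sigma\big(1-\max_i\sigma(v_i)-\max_i\sigma(-v_i)\big).
\]
It is supported in the cube with sides $[-1,1]$, and its integer translates sum to $1$. Write $\Pi_NF=\sum_\xi F(\xi/N)\phi(N\cdot-\xi)$. For $0<\alpha\le2$, Taylor's formula on each simplex gives the standard estimates
\begin{equation}\label{interp}
\|\Pi_NF-F\|_\infty\le CN^{-\alpha}|F|_\alpha,\quad|\Pi_NF|_{\min\{\alpha,1\}}\le C|F|_\alpha,\quad\|\partial\Pi_NF-\partial F\|\le CN^{1-\alpha}|F|_\alpha .
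\end{equation}
The last one is for $\alpha>1$ and holds on each closed simplex. By testing against unit vectors, $C$ does not depend on the dimension of the range. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:table}
Let $N\ge2$ and $F:[0,1]^m\to[-N,N]$. Then $\Pi_NF$ is computed exactly on $[0,1]^m$ by a ReLU network of depth $O(1)$ and width $O(N^{m/2})$, with all parameters in $[-1,1]$. The constants depend only on $m$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Part (i) is Lemma \ref{lem:oracle}, with $\psi$ the inclusion $\Mm\to\R^D$. The first two derivatives of the inclusion are bounded by $1$ and $1/\tau$.

For (ii), interpolating the $D$ coordinates of $g^*$ would make the width depend on $D$. We instead interpolate its chart coordinates, and return to $\R^D$ only in the output layer. On the Riemannian manifold, fix the following:
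\begin{itemize}
\item a finite open cover $\{O_j\}$ and a smooth partition of unity $\psi_j$ with compact supports in $O_j$;
\item smooth maps $y_j:\Mm\to(-1,1)^d$ that restrict to charts on $O_j$;
\item smooth functions $\chi_j:\Mm\to[-1,2]$, equal to $2$ on $\operatorname{supp}\psi_j$ and to $-1$ off $O_j$.
\end{itemize}
Fix $z_0\in\Mm$. Define $H_j:\R^d\to\R^D$ by $H_j(y_j(z))=\psi_j(z)(z-z_0)$ for $z\in O_j$, and by $H_j=0$ off $y_j(O_j)$. The reach bound gives $|H_j|_2\le C$, independently of $D$.

For a large integer $N$, put $\ell=\lceil N^{\alpha/2}\rceil\le N$, $\tilde y_j=\Pi_N(y_j\circ g^*)$ and $\tilde\chi_j=\Pi_N(\chi_j\circ g^*)$. Define
\[
g_\theta=z_0+\sum_jS_j,\qquad S_j=\sum_{\xi\in\Z^d\cap[-\ell,\ell]^d}H_j(\xi/\ell)\,\min\{\phi(\ell\tilde y_j-\xi),\sigma(\tilde\chi_j)\}.
\]

\emph{Accuracy.} We claim that, for large $N$,
\begin{equation}\label{twosets}
S_j=(\Pi_\ell H_j)\circ\tilde y_j\ \text{ on }\{\chi_j\circ g^*>-3/4\},\qquad S_j=0\ \text{ on }\{\chi_j\circ g^*<-1/2\}.
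\end{equation}
By \eqref{intrinsic} and \eqref{interp}, the errors of $\tilde y_j$ and $\tilde\chi_j$ are $O(N^{-\alpha})$. This gives the second identity. It also gives the first wherever $\chi_j\circ g^*>3/2$, since $\tilde\chi_j\ge1$ there. The compact set $\{-3/4\le\chi_j\le3/2\}$ lies in $O_j\setminus\operatorname{supp}\psi_j$, so its image under $y_j$ is at a fixed positive distance from $y_j(\operatorname{supp}\psi_j)$. When $g^*(x)$ belongs to this set, all hats with nonzero coefficient vanish at $\tilde y_j(x)$, and both sides are zero. This proves \eqref{twosets}.

Now $g^*=z_0+\sum_jS_j^*$, where $S_j^*=(\psi_j\circ g^*)(g^*-z_0)$. The map $S_j^*$ equals $H_j\circ y_j\circ g^*$ on the first set in \eqref{twosets} and vanishes on the second. These two open sets cover the cube. Applying \eqref{interp} to $H_j$ and to $y_j\circ g^*$ gives
\[
\|S_j-S_j^*\|_\infty\le C(\ell^{-2}+N^{-\alpha})\le CN^{-\alpha}.
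\]
For $1<\alpha\le2$, the chain rule on each affine piece similarly gives, almost everywhere,
\[
\|\partial S_j-\partial S_j^*\|\le C(\ell^{-1}+N^{-\alpha}+N^{1-\alpha})\le CN^{1-\alpha}.
\]
By \eqref{intrinsic}, any two points within a fixed small distance lie together in one of the two sets. For such pairs, \eqref{twosets} and \eqref{interp} bound the H\"older quotient of order $\min\{\alpha,1\}$. For the other pairs, the bound $\|S_j\|_\infty\le C$ does so. Taking $N=\lceil C'\epsilon^{-1/\alpha}\rceil$ with $C'$ large proves all the estimates in (ii).

\emph{Size.} By Lemma \ref{lem:table}, a bounded number of parallel networks compute the coordinates of $\ell\tilde y_j$, the functions $\tilde\chi_j$ and the constant $\ell$. Each argument $\ell\tilde y_j-(\xi/\ell)\ell$ is a combination of these with coefficients in $[-1,1]$. The identities
\[
t=\sigma(t)-\sigma(-t),\qquad\max\{t,t'\}=t+\sigma(t'-t),\qquad\min\{t,t'\}=t-\sigma(t-t')
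\]
then compute each minimum in $S_j$ with $O(1)$ neurons and parameters in $[-1,1]$. There are $O(\ell^d)$ minima, and $\ell^d=O(N^{m/2})$ because $\alpha d\le m$. The output weights $H_j(\xi/\ell)$ have entries in $[-2M,2M]$. Duplicating the last hidden layer halves them. The network thus has depth $O(1)$, width $O(N^{m/2})=O(\epsilon^{-m/(2\alpha)})$ and $\kappa=M$.
\end{proof}

\noindent\emph{Remark.} Connectedness is necessary for a continuous exact generator, but it can be dropped if only a $W_1$ bound is wanted. Split the range of $x_1$ into intervals whose lengths are the masses of the components. Run the network of each component on its interval, with $x_1$ rescaled and clipped. Each output is a linear combination of neurons with values in $[0,1]$, counting the constant $1$. Replace these neurons by their minima with a trapezoid that vanishes off the interval and equals $1$ except within $\epsilon$ of its ends, and add the outputs. The $W_1$ error is $O(\epsilon)$, with a constant that now also involves $\max_{z\in\Mm}\|z\|$. Step 3 of Appendix \ref{app} restores the weight bound, so the size bounds are unchanged.

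\subsection{Proof of the Lower Bounds in Theorem \ref{thm:sharp}}

A smooth map that spends much volume in a small ball must leave that ball slowly. It therefore puts substantial mass in the surrounding shell.

\begin{lemma}\label{lem:shell}
Let $0<\alpha\le m+1$, and let $g:[0,1]^m\to\R^D$ satisfy $|g|_\alpha\le\Lambda$. For $z\in\R^D$ and $h>0$, put
\[
V=\{x:\|g(x)-z\|<2h\},\qquad Z=\{x:h<\|g(x)-z\|<2h\},\qquad w=\big(h/(4\Lambda)\big)^{1/\alpha}.
\]
If $w\le1$ and $\rho(V)\le4^{-m}$, then
\[
\rho(Z)\ge c_1\min\{\rho(V),\,w\,\rho(V)^{(m-1)/m}\},
\]
where $c_1>0$ depends only on $m$.
\end{lemma}

\begin{proof}
A \emph{chord} is an axis-parallel unit segment in the cube. Let $\ell$ be a chord not contained in $V$, and let $I$ be a component of $V\cap\ell$. At some endpoint $x_0$ of $I$ we have $\|g(x_0)-z\|=2h$. Let $I'\subset I$ be the interval of length $\min\{|I|,w\}$ adjacent to $x_0$.

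Put $e=(g(x_0)-z)/(2h)$. Let $P$ be the Taylor polynomial of $\langle g-z,e\rangle$ along $\ell$ at $x_0$, of degree $\lceil\alpha\rceil-1\le m$. Its error on $I'$ is at most $\Lambda w^\alpha=h/4$, so $|P|\le3h$ there. Markov's inequality for polynomials gives $|P'|\le6m^2h/|I'|$ on $I'$. Since $P(x_0)=2h$, we have $P\ge3h/2$ within distance $c|I'|$ of $x_0$, where $c=1/(12m^2)$. These points of $I'$ lie in $Z$. Summing over the components,
\begin{equation}\label{chord}
|Z\cap\ell|\ge c\min\{|V\cap\ell|,w\}.
\end{equation}
This proves the lemma for $m=1$.

Let $m\ge2$, and call a chord \emph{thin} if $|V\cap\ell|<w$. By \eqref{chord} and Fubini's theorem, the points of $V$ that lie on some thin chord have measure at most $m\rho(Z)/c$. If they make up at least half of $V$, we are done. Otherwise the remaining points have measure at least $\rho(V)/2$. In each direction, the chords that are not thin have $(m-1)$-dimensional measure at most $\rho(Z)/(cw)+\rho(V)$, where the second term accounts for chords contained in $V$. The Loomis--Whitney inequality gives
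\[
(\rho(V)/2)^{(m-1)/m}\le\rho(Z)/(cw)+\rho(V).
\]
Since $\rho(V)\le\frac14\rho(V)^{(m-1)/m}$, it follows that $\rho(Z)\ge\frac c4w\rho(V)^{(m-1)/m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Fix $z_*\in\Mm$ and let $h_j=4^{-j}$. For all large $j$ choose $z_j\in\Mm$ with $\|z_j-z_*\|=8h_j$. The Euclidean balls of radius $2h_j$ about these points are disjoint. Let $Q$ have density proportional to
\[
1+H\sum_j\max\{1,\,j^{-2}h_j^{s-d}\}\,\mathbf 1_{\{\|z-z_j\|\le h_j\}},
\]
where $H$ is a large constant. This density is bounded below and belongs to $L^{d/(d-s)}$.

Suppose that $g_\sharp\rho=Q$ for some $g\in C^\alpha$ with $\alpha>\alpha_*$. Since $\alpha_*\le m$, we may decrease $\alpha$ and assume $\alpha\le m+1$. Apply Lemma \ref{lem:shell} with $z=z_j$ and $h=h_j$, for large $j$. The ratio $\rho(Z)/\rho(V)$ is at most $C/H$, with $C$ independent of $H$. We choose $H$ so that this is less than $c_1$. The lemma then forces $\rho(Z)\ge c_1w\rho(V)^{(m-1)/m}$, which implies
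\[
h_j^d\ge c'\,h_j^{1/\alpha}\,(j^{-2}h_j^s)^{(m-1)/m}
\]
with $c'>0$ independent of $j$. By \eqref{exponents}, this gives $h_j^{1/\alpha_*-1/\alpha}\ge c'j^{-2}$, which is false for large $j$.

So $Q$ has no exact $C^\alpha$ generator. If the infimum in the theorem were zero, a minimizing sequence would have bounded oscillation and bounded means. By the Arzel\`a--Ascoli theorem, a subsequence would converge to an exact generator with $|g|_\alpha\le\Lambda$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Give $(\R/2\pi\Z)^d$ the metric $2\,dx^2$. Let $k=\lceil(p+1)^{1/d}\rceil$ and $\Xi=\{1,\dots,k\}\times\{\pm1,\dots,\pm k\}^{d-1}$. Then $J=|\Xi|\ge p+1$. Define
\[
v(x)=k^{-2}J^{-1/2}\big(e^{i\langle\xi,x\rangle}\big)_{\xi\in\Xi}\in\mathbb C^J=\R^{2J}.
\]
By the symmetries of $\Xi$, the metric induced by $v$ is $k^{-4}J^{-1}\sum_\xi\xi\xi^\top=aI$ for some $a\le1$. Hence
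\[
\iota(x)=\big(\sqrt{2-a}\,(e^{ix_1},\dots,e^{ix_d}),\ v(x)\big)
\]
is an isometric embedding in $[-2,2]^{2d+2J}$. It satisfies $\|\partial^2\iota\|\le d+2$, and $\|\iota(x)-\iota(x')\|\ge\frac2\pi\|x-x'\|$ when $x-x'\in[-\pi,\pi]^d$. Taylor's formula and \eqref{federer} show that its reach is at least $\tau=4/(\pi^2(d+2))$.

The range of the network lies in an affine subspace of dimension at most $p$. Its projection to the last $2J$ coordinates therefore lies in a linear subspace $H\subset\R^{2J}$ of dimension at most $J$. For uniform $x$, orthogonality of the trigonometric functions gives $\E[vv^\top]=k^{-4}I/(2J)$. Thus $\E\dist(v,H)^2\ge k^{-4}/2$. Since $\dist(v,H)\le\|v\|=k^{-2}$, we get $\E\dist(v,H)\ge k^{-2}/2$.

The distance of the last $2J$ coordinates from $H$ is a $1$-Lipschitz function that vanishes on the range of the network. Hence $W_1((g_\theta)_\sharp\rho,Q)\ge k^{-2}/2$, and $k\le4p^{1/d}$ completes the proof.
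\end{proof}

\subsection{Proof of Statistical Estimation Theory in Theorem \ref{thm:stat}}

\begin{proof}
Both classes are compact in the uniform norm, so a measurable minimizer exists. We use the error decomposition of \cite{DHCZL}. Let $\hat Q_n$ be the empirical measure of the possibly noisy samples. For every $g\in\mathcal G$, minimality and the triangle inequality give
\[
W_1((\hat g_n)_\sharp\rho,Q)\le W_1(g_\sharp\rho,\hat Q_n)+W_1(\hat Q_n,Q)\le W_1(g_\sharp\rho,Q)+2W_1(Q_n,Q)+2W_1(\hat Q_n,Q_n).
\]
Theorem \ref{thm:approx} supplies a $g\in\mathcal G$ for which the first term on the right is at most $r_n$. Pairing each sample with its noisy copy gives $\E W_1(\hat Q_n,Q_n)\le\sqrt V$.

For the middle term, finitely many charts give a Lipschitz surjection $\Psi$ from a union of disjoint closed cubes in $[0,1]^d$ onto $\Mm$. Its Lipschitz constant depends only on the Riemannian manifold. A Borel right inverse lifts $Q$ to a measure $\nu$ with $\Psi_\sharp\nu=Q$. Pushing couplings forward by $\Psi$ and using Proposition \ref{prop:empirical}, we obtain $\E W_1(Q_n,Q)\le C\,\E W_1(\nu_n,\nu)\le Cr_n$.
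\end{proof}

\section{Conclusion}

The smoothness available to a generator is set by the latent dimension and by how strongly the target concentrates, through the exponent \eqref{alphastar}. It requires no smoothness of the density. For densities bounded above and below, every $d$ additional latent coordinates provide one more derivative. The resulting oracle leads to ReLU generators of constant depth whose width has the optimal exponent and does not depend on the ambient dimension.

Some questions remain. We have not decided whether $\alpha_*$ itself is attained when $m\ge2$. Our oracle is not injective in general, and its H\"older constant may be large. The width lower bound uses an ambient dimension that grows with the width, so it does not describe the best trade between depth and width for fixed $D$. Finally, as in \cite{DHCZL}, the statistical result concerns an exact minimizer of the $W_1$ loss and does not address how to compute it.

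\appendix
\section{Exact ReLU Representation of Piecewise Linear Interpolants}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:table}]
Since the hats sum to $1$, an affine change of the output reduces the problem to computing $\sum_\xi a_\xi\phi(Nx-\xi)$ with $a_\xi\in[0,1]$. Set $a_\xi=0$ outside $\{0,\dots,N\}^m$. We treat the $4^m$ residue classes $\xi\equiv e\pmod4$, $e\in\{0,1,2,3\}^m$, in parallel and add the results.

\medskip
\textbf{Step 1: Blocks.} Fix $e$, and put $P=\lceil\sqrt N\rceil$ and $v=Nx-e$. Write the indices in this class as $\xi=e+4(PI+J)$ with $I,J\in\{0,\dots,P-1\}^m$, and denote the coefficients by $a_{IJ}$. In the variable $v$, the hats with a given $I$ are supported in the block
\[
B_I=4PI+[-1,4P-3]^m .
\]
Let $B_I^+$ be its closed $\frac12$-neighborhood in the maximum norm. These enlarged blocks are separated by gaps of length $1$. The function $\chi_I=\sigma(1-2\dist_\infty(v,B_I))$ equals $1$ on $B_I$, vanishes off $B_I^+$, and takes $O(1)$ neurons.

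There is a continuous map $w$ with $w(v)=v-4PI$ on every $B_I^+$, which acts on each coordinate as a piecewise linear function with $O(P)$ pieces. One hidden layer of width $O(P)$ computes it.

\medskip
\textbf{Step 2: Storing the coefficients in one matrix.} Put $\phi_J=\phi(w(v)-4J)$ and $\bar\phi=\sum_J\phi_J$. At any point at most one $\phi_J$ is nonzero, so $\bar\phi\le1$. We claim that
\[
\sum_{I,J}a_{IJ}\,\phi(v-4PI-4J)=\sum_J\min\Big\{\phi_J,\ \sum_Ia_{IJ}\min\{\bar\phi,\chi_I\}\Big\}.
\]
Off the enlarged blocks both sides vanish. On $B_I^+$ we have $\phi_J=\phi(v-4PI-4J)$. If all these values are zero, both sides vanish again. Otherwise exactly one $\phi_J$ is positive. Then $v\in B_I$, so $\chi_I=1$, and both sides equal $a_{IJ}\phi_J$. This proves the claim.

The right side uses $O(P^m)$ neurons in $O(1)$ layers, with $(a_{IJ})$ as one of the weight matrices. Adding the residue classes and undoing the affine change gives a network of depth $L_0=O(1)$ and width $O(N^{m/2})$. Its parameters are bounded by $P^c$ for an integer $c$ that depends only on $m$.

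\medskip
\textbf{Step 3: Bounding the parameters.} Divide each weight matrix by $P^c$, and divide the bias of layer $i$ by $P^{ci}$. All parameters now lie in $[-1,1]$. By the positive homogeneity of $\sigma$, the output has been divided by $P^{cL_0}$.

Store $P$ copies of its positive part and $P$ copies of its negative part. Applying the all-ones $P\times P$ matrix to each group multiplies the stored values by $P$. After $cL_0$ such layers, the difference between one neuron from each group is the original output. The depth is still $O(1)$ and the width is still $O(N^{m/2})$.
\end{proof}

\end{document}
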